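# A PHASE TRANSITION IN THE RELAXATION FACTOR OF A SELF-ADAPTIVE ALGORITHM FOR SPLIT EQUALITY PROBLEMS WITH ONE DOMINANT SINGULAR VALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Li and Zong observed that their self-adaptive algorithm for the split equality problem slows down sharply when its constant relaxation factor $\gamma$ crosses $1$. We prove that the order of the iteration count changes there, for consistent problems whose coupling operator has one simple dominant singular value $\sigma$. The constraints are arbitrary closed convex sets in Hilbert spaces. Let $\sigma\to\infty$, with the accuracy and the other data fixed. If $1<\gamma<2$ and the starting point has a nonzero dominant component, the step-sizes lock at $2/\sigma^2$ and the count has order $\sigma^2$. If $0<\gamma<1$ and this component has a probability density, the count has order $\sigma$ in probability. In the latter case the remaining components of the iterates converge in law, after a rescaling of time, to an explicit jump process. For finite-dimensional affine problems we compute the rate of this process. It improves with $\gamma$ and tends to the Chebyshev rate as $\gamma\uparrow1$.

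**Keywords.** Split equality problem; Self-adaptive step-size; Relaxation; Iteration complexity; Poisson limit.

## 1. INTRODUCTION

Let $H_1,H_2,H_3$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [1] asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem of Censor and Elfving [2]. Classical methods, such as Byrne's CQ algorithm [3], need a bound on the operator norms. Self-adaptive step-sizes remove this requirement [4, 5].

Building on Wang [5], Zhao, Li and Zong [6] gave a relaxed self-adaptive method for firmly quasi-nonexpansive operators. To state it for (1.1), put $z=(x,y)$, $S=C\times Q$, $Gz=Ax-By$ and

$$r(z)^2=\|z-P_Sz\|^2+\|Gz\|^2,\qquad F(z)=z-P_Sz+G^*Gz .$$

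With a constant factor $\gamma\in(0,2)$, Algorithm 3.6 of [6] reads

$$z_{n+1}=z_n-\tau_nF(z_n),\qquad \tau_n=\gamma\,\frac{r(z_n)^2}{\|F(z_n)\|^2}. \tag{1.2}$$

The choice $\gamma=\frac12$ is Polyak's step-size [7] for $\frac12r^2$. Weak convergence is deduced in [6] from the inequality

$$\|z_{n+1}-z^*\|^2\le\|z_n-z^*\|^2-\gamma(2-\gamma)\frac{r(z_n)^4}{\|F(z_n)\|^2}, \tag{1.3}$$

valid for every solution $z^*$. It also bounds the iteration count

$$N(\varepsilon)=\min\{n:r(z_n)<\varepsilon\}$$

by $(1+\|G\|^2)\|z_0-z^*\|^2/(\gamma(2-\gamma)\varepsilon^2)$.

This bound does not distinguish $\gamma$ from $2-\gamma$, but the experiments do. One test in [6, Table 1] takes 266 iterations for $\gamma=0.9$, 4081 for $\gamma=1.1$ and 4819 for $\gamma=1.9$. In every test, the best factor is $0.9$, and the counts above $1$ form a high plateau. The effect is recorded in [6, Remark 5.3] without an explanation.

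Relaxed steepest descent on quadratics behaves similarly. A slow two-dimensional regime above $1$ and a fast chaotic regime below $1$ are described in [8, 9]; see also [10, 11]. The speed-up in these works rests on computation. Worst-case analysis cannot detect it, since the classical rate is attained from special starting points [12, 13]. He et al. [13] showed that their worst orbit is unstable for Polyak's step-size, which gives no rate for other orbits. The known acceleration theorems use random or specially designed step-sizes [14, 15, 16, 17]. We know of no published result that improves the order $\|G\|^2$ for (1.2) itself.

The matrices tested in [6] have positive entries, and $G$ has one singular value $\sigma$ well above the others. We determine the behavior of (1.2) in this setting, for arbitrary $C$ and $Q$ such that (1.1) is consistent. Write $z_0=\xi_0+a_0e$, where $e$ is the dominant right singular vector and $\xi_0\perp e$. Fix $0<\varepsilon<r(\xi_0)$ and let $\sigma\to\infty$, keeping the other data fixed.

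(a) If $1<\gamma<2$ and $a_0\ne0$, then $N(\varepsilon)/\sigma^2$ tends to a positive limit, given by a gradient flow. The factor $\gamma$ enters this limit only through a rescaling of $\varepsilon$.

(b) If $0<\gamma<1$ and $a_0$ has a density, then $N(\varepsilon)$ has order $\sigma$ in probability. For all but countably many $\varepsilon$, the ratio $N(\varepsilon)/\sigma$ converges in law to a hitting time of an explicit jump process. The limit does not depend on the density.

(c) For finite-dimensional affine problems, if one subsequently lets $\varepsilon\to0$, then

$$N(\varepsilon)\sim\frac{\sqrt\kappa\,\log(1/\varepsilon)}{2(1-\sqrt{1-\gamma})}\quad(\gamma<1),\qquad N(\varepsilon)\sim\frac{\kappa\log(1/\varepsilon)}{2}\quad(\gamma>1). \tag{1.4}$$

Here $\kappa=\sigma^2/\mu$ is the effective condition number, with $\mu$ defined in Theorem 5.1.

The proof of (b) compares the dominant coordinate with an orbit of a Boole transformation. We use the classical invariance of the Cauchy law under such maps [18], and we adapt the ideas of Poisson statistics for rare visits [19] and of standard curves [20]. Stochastic limits of other deterministic gradient schemes, driven by fine-scale oscillations or by added chaotic perturbations, appear in [21, 22]. Here the step-size rule creates the chaos, the dynamics loses its expansion at the long steps that make progress, and the projections are only Lipschitz continuous.

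Section 2 introduces the coordinates and the two limiting evolutions. Section 3 proves (a), and Section 4 proves (b). Section 5 proves (c) and gives two nonlinear examples.

## 2. PRELIMINARIES

Let $\Omega$ be the solution set of (1.1). We assume throughout:

(A1) $\Omega\neq\emptyset$;

(A2) $G^*Ge=\sigma^2e$ for a unit vector $e$ and some $\sigma>0$, and $1+\|G|_E\|^2\le K$, where $E=e^\perp$.

We write points as $z=\xi+ae$ with $\xi\in E$, and iterates as $z_n=\xi_n+a_ne$. We say that *the data are fixed* if $S$, $e$, $G|_E$ and $z_0$ (or its law) do not depend on $\sigma$. The notation $X\lesssim Y$ means $X=O(Y)$. Distances between measures are in total variation.

Define

$$f(z)=\tfrac12\|z-P_Sz\|^2+\tfrac12\|G\xi\|^2,\qquad \nabla f(z)=V(z)+b(z)e,\quad V(z)\in E.$$

Then $f$ is convex, $\nabla f$ is $K$-Lipschitz, $\Omega\subset E$, and

$$r(z)^2=2f(z)+\sigma^2a^2,\qquad F(z)=\nabla f(z)+\sigma^2ae. \tag{2.1}$$

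Let $\rho$ be the restriction of $r$ to $E$. It is convex, being the Euclidean norm of a pair of nonnegative convex functions. On $E\setminus\Omega$ we have $\nabla\rho=V/\rho$, and we put $m=\|V\|^2/\rho^2$. The Cauchy–Schwarz and projection inequalities give, for $\xi\in E$ and $z^*\in\Omega$,

$$\|V(\xi)\|^2+b(\xi)^2\le K\rho(\xi)^2,\qquad \langle V(\xi),\xi-z^*\rangle\ge\rho(\xi)^2. \tag{2.2}$$

Thus $\rho$ is $\sqrt K$-Lipschitz and $\rho(\xi)^2/d(\xi,\Omega)^2\le m(\xi)\le K$.

For $\xi\notin\Omega$ we replace $a$ by the coordinate

$$w=\frac{\sigma^2a+b(\xi)}{\sigma\rho(\xi)}.$$

**Lemma 2.1.** *Write $\rho=\rho(\xi)$ and $d_t=b(\xi+tae)-b(\xi)$. Then*

$$F(z)=V(z)+(\sigma\rho w+d_1)e,\qquad r(z)^2=\rho^2(1+w^2)-\frac{b(\xi)^2}{\sigma^2}+2a\int_0^1d_t\,dt. \tag{2.3}$$

*The coordinates of $z^+=z-\tau F(z)$ satisfy, as long as $\xi^+\notin\Omega$,*

$$\xi^+=\xi-\tau V(z),\qquad \sigma\rho(\xi^+)w^+=\sigma\rho w-\sigma^2\tau(\sigma\rho w+d_1)+b(\xi^+)-b(\xi). \tag{2.4}$$

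*Moreover,*

$$r(z)^2\ge(1-K/\sigma^2)\rho(\xi)^2. \tag{2.5}$$

*Proof.* Insert $f(z)=f(\xi)+ab(\xi)+a\int_0^1d_t\,dt$ in (2.1) and complete the square in $a$. This gives (2.3), and (2.4) follows from the definition of $w$. Convexity gives $ad_t\ge0$, so (2.2) implies (2.5). □

Without the small terms, (1.2) and (2.4) reduce to $w^+=\beta(w)$, where

$$\beta(w)=(1-\gamma)w-\gamma/w.$$

Let $\mathbb T=\mathbb R/\pi\mathbb Z$ carry normalized Lebesgue measure. For $0<\gamma<1$, define the smooth map $\Phi:\mathbb T\to\mathbb T$ by $\tan\Phi(\theta)=\beta(\tan\theta)$.

**Lemma 2.2.** *The map $\Phi$ preserves Lebesgue measure, $\Phi(0)=\Phi(\pi/2)=\pi/2$, and $\Phi'\ge\lambda:=\min\{1/\gamma,1/(1-\gamma)\}>1$.*

*Proof.* We have $\beta(0)=\beta(\infty)=\infty$. Differentiation gives

$$\frac1{\Phi'}=(1-\gamma)s+\gamma(1-s),\qquad s=\frac{(1-\gamma)w^2}{(1-\gamma)w^2+\gamma},\quad w=\tan\theta.$$

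This proves the lower bound. The two preimages of a point under $\beta$ have product $-\gamma/(1-\gamma)$, so their values of $s$ sum to $1$. Hence so do their values of $1/\Phi'$. □

Let $\mathcal L$ be the transfer operator, which sends the density of $\theta$ to that of $\Phi(\theta)$. Then $\mathcal L1=1$. Smooth expanding circle maps are mixing, so the following standard spectral gap estimate applies.

**Lemma 2.3.** [23] *There are $q\in(1/\lambda,1)$ and $c_0>0$, depending only on $\gamma$, such that $\operatorname{var}(\mathcal L^nh)\le c_0q^n\operatorname{var}(h)$ for all $n\ge0$ and all $h$ of bounded variation on $\mathbb T$.*

We now define two evolutions in $E$ starting from $\xi_0\notin\Omega$. Neither depends on $\sigma$. The first is the gradient flow

$$\dot\zeta=-V(\zeta),\qquad\zeta(0)=\xi_0.$$

It is bounded by (2.2), and $\dot\rho=-m\rho$ along it. So $\rho(\zeta(t))$ decreases strictly to $0$. For $0<\varepsilon<\rho(\xi_0)$, let $T_0(\varepsilon)$ be the time at which it equals $\varepsilon$.

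**Definition 2.4.** Let $0<\gamma<1$. For $u\in\mathbb R$ put

$$J(\xi,u)=\xi-\frac{\gamma}{m(\xi)+u^2}\,V(\xi),$$

with $J(\xi,u)=\xi$ on $\Omega$. Let $\Pi$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dt\,du/\pi$. Let $Z^M$ start at $\xi_0$, jump from $\xi$ to $J(\xi,u)$ at each point $(t,u)\in\Pi$ with $|u|\le M$, and stay constant otherwise. Put

$$Z_t=\lim_{M\to\infty}Z_t^M,\qquad T(\varepsilon)=\inf\{t:\rho(Z_t)<\varepsilon\}.$$

**Lemma 2.5.** *Almost surely, the limit exists uniformly on bounded intervals, and $Z$ is right-continuous and Fejér monotone with respect to $\Omega$. Moreover,*

$$\rho(Z_t)\ge\rho(\xi_0)\prod_{(s,u)\in\Pi,\ s\le t}\Big(1-\frac{\gamma K}{K+u^2}\Big)>0, \tag{2.6}$$

$$\mathbb E\,T(\varepsilon)\le\frac{\sqrt{m_0}\;d(\xi_0,\Omega)^2}{\gamma(2-\gamma)\varepsilon^2}, \tag{2.7}$$

*where $m_0\le K$ is the supremum of $m$ on the ball with center $P_\Omega\xi_0$ and radius $d(\xi_0,\Omega)$.*

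*Proof.* Put $\tau=\gamma/(m+u^2)$, so that $\tau m\le\gamma$. By (2.2) and the convexity of $\rho$,

$$\|J(\xi,u)-z^*\|^2\le\|\xi-z^*\|^2-(2-\gamma)\tau\rho(\xi)^2,\qquad \rho(J(\xi,u))\ge(1-\tau m)\rho(\xi). \tag{2.8}$$

The local Lipschitz constant of $m$ is at most $4K\sqrt m/\rho$. It follows that

$$\|J(\xi,u)-\xi\|\le Kd(\xi,\Omega)u^{-2},\qquad \operatorname{Lip}J(\cdot,u)\le1+5Ku^{-2}. \tag{2.9}$$

The sum $\Lambda_t=\sum_{s\le t}u^{-2}$ over the points of $\Pi$ is almost surely finite. For $M'>M$, (2.9) gives

$$\sup_{s\le t}\|Z^{M'}_s-Z_s^M\|\le Kd(\xi_0,\Omega)\exp(5K\Lambda_t)\sum_{s\le t,\ |u|>M}u^{-2}. \tag{2.10}$$

This proves convergence. Iterating (2.8) and letting $M\to\infty$ gives Fejér monotonicity, (2.6), and

$$\gamma(2-\gamma)\varepsilon^2\sum_{s\le t\wedge T(\varepsilon)}\frac1{m_0+u^2}\le d(\xi_0,\Omega)^2.$$

By optional stopping, the sum has mean $\mathbb E(t\wedge T(\varepsilon))/\sqrt{m_0}$. Letting $t\to\infty$ proves (2.7). □

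## 3. THE OVER-RELAXATION THEOREM

In this section $1<\gamma<2$, implied constants depend only on $\gamma$ and $K$, and $\sigma$ is large in terms of these two numbers. Put $w_-=\min\{\frac12,\sqrt{\gamma(\gamma-1)}\}$.

**Lemma 3.1.** *If $\xi\notin\Omega$ and $w_-\le|w|\le2\sigma^2$, then one step of (1.2) satisfies $\xi^+\notin\Omega$ and*

$$r(z)^2=\rho^2(1+w^2)(1+O(\sigma^{-2})),\qquad \sigma^2\tau=\gamma(1+w^{-2})(1+O(\sigma^{-2})),$$

$$w^+=\beta(w)\big(1+O(\sigma^{-2}+|w|\sigma^{-3})\big).$$

*Proof.* By (2.2), $|a|+|d_t|\lesssim\rho|w|/\sigma$ and $\|V(z)\|\lesssim\rho(1+|w|/\sigma)$. The first two formulas follow from (2.3). They give $\|\xi^+-\xi\|\lesssim\rho(\sigma^{-2}+|w|\sigma^{-3})$, and the same bound holds for the changes in $\rho$ and $b$. Since $|\beta(w)|=(\gamma-1)|w|+\gamma/|w|\gtrsim|w|$, the last formula follows from (2.4). □

**Theorem 3.2.** *Assume (A1), (A2) and $1<\gamma<2$. There are $\sigma_0$ and $c_1$, depending only on $\gamma$ and $K$, with the following property. Let $\sigma\ge\sigma_0$, $\xi_0\notin\Omega$ and $\sigma^{-1}\le|a_0|/\rho(\xi_0)\le\sigma$. Then, for every $n\ge c_1\log\sigma$,*

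$$\sigma^2\tau_n=2+O(\sigma^{-2}),\qquad \frac{r(z_n)^2}{\rho(\xi_n)^2}=\frac2{2-\gamma}+O(\sigma^{-2}),\qquad |a_n|\lesssim\frac{\rho(\xi_n)}\sigma. \tag{3.1}$$

*For every $n\ge0$,*

$$\|\xi_n-\zeta(2n/\sigma^2)\|\lesssim d(z_0,\Omega)\,(1+n/\sigma^2)/\sigma. \tag{3.2}$$

*Proof.* We have $\frac12\le|w_0|\le\sigma^2+1$. Since $|\beta|\ge2w_-$ and $\gamma-1<\gamma/2<1$, Lemma 3.1 gives inductively

$$w_-\le|w_{n+1}|\le\tfrac\gamma2|w_n|+2\gamma/w_-.$$

Thus the lemma applies at every step, and after $O(\log\sigma)$ steps $|w_n|$ stays in a fixed compact subinterval of $(0,\infty)$. From then on, $s_n=\log|w_n|$ satisfies

$$s_{n+1}=\psi(s_n)+O(\sigma^{-2}),\qquad\psi(s)=\log\big((\gamma-1)\exp(s)+\gamma\exp(-s)\big).$$

We have $|\psi'|<1$, uniformly on compact sets, and the fixed point of $\psi$ corresponds to $w^2=\gamma/(2-\gamma)$. After $O(\log\sigma)$ further steps, therefore,

$$w_n^2=\frac\gamma{2-\gamma}+O(\sigma^{-2})$$

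at all later times. Lemma 3.1 now gives (3.1).

Put $R=d(z_0,\Omega)$. By (1.3) and (3.1), $\xi_{n+1}=\xi_n-2\sigma^{-2}V(\xi_n)+O(R\sigma^{-3})$. During the first $O(\log\sigma)$ steps, the error is $O(R\sigma^{-2})$ instead. The points $\zeta(2n/\sigma^2)$ satisfy the same recursion with error $O(R\sigma^{-4})$. The map $\xi\mapsto\xi-2\sigma^{-2}V(\xi)$ is nonexpansive on $E$ when $\sigma^2\ge K$, so summing the errors gives (3.2). □

**Corollary 3.3.** *Assume (A1), (A2) and $1<\gamma<2$. Let the data be fixed, with $a_0\ne0$ and $0<\varepsilon<\rho(\xi_0)$. Then*

$$\lim_{\sigma\to\infty}\frac{N(\varepsilon)}{\sigma^2}=\frac12\,T_0\Big(\varepsilon\sqrt{1-\gamma/2}\Big).$$

*Proof.* By (2.5) and (3.2), the residual exceeds $\varepsilon$ during the first $c_1\log\sigma$ steps. Afterwards, apply (3.1), (3.2) and the strict monotonicity of $\rho(\zeta(t))$. □

## 4. THE UNDER-RELAXATION THEOREM

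Now let $0<\gamma<1$ and write $w=\tan\theta$. A long step occurs when $\theta$ is of order $1/\sigma$. Between long steps, we compare $\theta_n$ with an exact orbit of $\Phi$. We then show that a long step leaves the law of the iterate regular enough for the comparison to start again.

Fix $z^*\in\Omega$ and $R,\rho_*>0$. By (1.3), the closed ball $\mathbb B$ with center $z^*$ and radius $R$ is invariant. Constants in the lemmas below depend only on $\gamma,K,R,\rho_*$, and $\sigma$ is large in terms of them. Put

$$M=\lceil\log\sigma\rceil,\qquad \delta(\theta)=\frac1{M^2+\sigma^2\sin^2\theta}.$$

A quantity is *negligible* if it is $O(\sigma^{-c})$ for some constant $c>0$. Multiplication by a fixed power of $M$ preserves this property. The symbols $\operatorname{lip}_\xi$, $\operatorname{lip}_w$ and $\operatorname{lip}_\theta$ denote local Lipschitz constants in the indicated variable.

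**Lemma 4.1.** *There are Lipschitz maps $X:E\times\mathbb T\to E$ and $Y:E\times\mathbb T\to\mathbb R$ such that*

$$(\xi,\theta)\mapsto\big(\xi+X(\xi,\theta),\ \Phi(\theta)+Y(\xi,\theta)\big) \tag{4.1}$$

*agrees with (1.2) whenever $z\in\mathbb B$, $\rho(\xi)\ge\rho_*$ and $|w|\ge M/\sigma$. They satisfy everywhere*

$$\|X\|+\operatorname{lip}_\xi X\lesssim\delta,\qquad\operatorname{lip}_\theta X\lesssim\sigma\delta, \tag{4.2}$$

$$|Y|\lesssim\delta\,|\sin\theta\cos\theta|,\qquad\operatorname{lip}_\theta Y\lesssim\delta,\qquad\operatorname{lip}_\xi Y\lesssim\sigma^{-1}\cos^2\theta. \tag{4.3}$$

*Proof.* We first work in the larger region

$$\|\xi-z^*\|<2R,\qquad\rho(\xi)>\rho_*/2,\qquad M/(2\sigma)<|w|<4R\sigma/\rho_*.$$

There $\delta_0=(1+w^2)/(\sigma^2w^2)$ is comparable to $\delta$, and $\delta_0\lesssim1/(\sigma|w|)\lesssim1/M$. Define two classes of functions of $(\xi,w)$:

$$\mathcal B:\quad\|g\|+|w|\operatorname{lip}_wg+\operatorname{lip}_\xi g\lesssim1,$$

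$$\mathcal E:\quad|g|+|w|\operatorname{lip}_wg\lesssim\delta_0,\qquad\operatorname{lip}_\xi g\lesssim\frac1{\sigma|w|}.$$

For scalar functions, $\delta_0\mathcal B\subset\mathcal E\subset\mathcal B$ and $\mathcal B\mathcal E\subset\mathcal E$. The class $1+\mathcal E$ is closed under products and quotients.

From $a=\rho w/\sigma-b(\xi)/\sigma^2$ we obtain $a\in(w/\sigma)\mathcal B$, $V(z)\in\mathcal B$, and

$$|d_t|+|w|\operatorname{lip}_wd_t\lesssim|w|/\sigma,\qquad\operatorname{lip}_\xi d_t\lesssim1.$$

Hence $d_1/(\sigma\rho w)\in\mathcal E$, and (2.3) gives

$$r(z)^2\in\rho^2(1+w^2)(1+\mathcal E),\qquad\|F(z)\|^2\in\sigma^2\rho^2w^2(1+\mathcal E).$$

Therefore $\tau\in\gamma\delta_0(1+\mathcal E)$ and $X:=-\tau V(z)\in\delta_0\mathcal B$.

Since $b$ is Lipschitz, $(b(\xi+X)-b(\xi))/(\sigma\rho w)\in\mathcal E$. The local Lipschitz constant of $\nabla\rho$ is bounded where $\rho>\rho_*/4$, so

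$$\rho(\xi+X)-\rho(\xi)=\int_0^1\langle\nabla\rho(\xi+tX),X\rangle\,dt\in\delta_0\mathcal B.$$

Put $\omega=w/(1+w^2)=\sin\theta\cos\theta$. Formula (2.4) now gives $w^+=\beta(w)+g/\omega$ with $g\in\mathcal E$. By the subtraction formula for the tangent, we can take

$$Y=\arctan\frac{\omega g}{(1-\gamma)^2\sin^2\theta+\gamma^2\cos^2\theta+(\sin^2\theta-\gamma)g}\in\omega\mathcal E.$$

Multiply $X$ and $Y$ by a cutoff in $\mathcal B$ that equals $1$ on the set in the statement and is supported in the larger region. Extend them by zero. The bounds follow from $w\partial_w=\omega\partial_\theta$ and $|\omega|\gtrsim1/\sigma$ on the support. □

**Definition 4.2.** A *standard curve* is a curve in $\mathbb B\cap\{\rho(\xi)\ge2\rho_*\}$ of the form $\xi=\xi(\theta)$, $\theta\in I_0$, where the interval $I_0$ and the function $\xi(\cdot)$ satisfy

$$|I_0|\ge M^{-20}/\sigma,\qquad\sup_{I_0}|\theta-\pi/2|\le M^{20}/\sigma,\qquad\operatorname{Lip}\xi\le M^{20}\sigma.$$

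The associated *standard law* makes $\theta$ uniform on $I_0$.

Set

$$M_1=M+M^{-3/4},\qquad I=[-M_1/\sigma,M_1/\sigma]\subset\mathbb T,\qquad n_*=\lceil\sigma M^{-3/4}\rceil.$$

Let $k$ be the largest integer with $(1+\max\Phi')^k\le\sigma^{1/4}$. Then $q^k$ and $\lambda^{-k}$ are negligible. By Lemma 2.2,

$$|\phi|\le\sigma^{-1/2}\ \Longrightarrow\ |\Phi^j(\phi)-\pi/2|\le\sigma^{-1/4}\quad(1\le j\le k), \tag{4.4}$$

with distances taken in $\mathbb T$.

List the points of $\Pi$ with $|u|\le M$ in time order as $(t_j,u_j)$, $j\ge1$, and put $t_0=0$. The gaps $t_j-t_{j-1}$ are exponential with rate $2M/\pi$, the marks $u_j$ are uniform on $[-M,M]$, and all are independent.

**Lemma 4.3.** *Let $\phi_0$ be uniform on an interval $I_1$ of length at least $M^{-20}/(2\sigma)$ lying within $2M^{20}/\sigma$ of $\pi/2$. Put*

$$\phi_n=\Phi^n(\phi_0),\qquad\nu=\min\{n:\phi_n\in I\},\qquad\Sigma=\sum_{n<n_*}\delta(\phi_n).$$

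*Call an interval $\Delta\subset I_1$ a branch if $\nu$ is constant on it, $k<\nu<n_*$, and $\Phi^\nu$ maps it bijectively onto $I$. Then:*

*(i) $\mathbb E\Sigma\lesssim M^{-7/4}$;*

*(ii) the law of $\nu$ is within $O(M^{-7/4})$ of that of $\lfloor\sigma t_1\rfloor$;*

*(iii) $\phi_0$ lies in a branch with probability $1-O(M^{-7/4})$.*

*Proof.* Let $g_n$ be the density of $\phi_n$, and let $p=2M_1/(\pi\sigma)$ be the measure of $I$. For $n\le k$, the point $\phi_n$ is within $\sigma^{-1/2}$ of $\pi/2$. Thus $\Phi^k$ is injective on $I_1$, and $\sup g_k\lesssim M^{20}\sigma\lambda^{-k}$. Since $\mathcal L1=1$, this bound persists for $n\ge k$. Lemma 2.3 provides $k'\ge k$ with $k'=O(\log\sigma)$ and $|g_n-1|\le1/\sigma$ for $n\ge k'$. Consequently, the event $\nu\le k'$ has negligible probability, and

$$\sum_{k\le n<n_*}\sup g_n\lesssim n_*. \tag{4.5}$$

The first $k$ terms of $\Sigma$ are $O(\sigma^{-2})$, and $\int\delta\lesssim1/(M\sigma)$. This proves (i).

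For (ii), a shift by $k'$ steps allows us to assume, at negligible cost, that $\phi_0$ is uniform on $\mathbb T$. Let $h_n$ be the density of $\phi_n$ restricted to $\{\nu\ge n\}$, with $h_n=1$ for $n\le0$. Then $0\le h_n\le1$ and $h_{n+1}=\mathcal L(h_n-1_Ih_n)$ for $n\geq0$. By (4.4), two visits to $I$ are more than $k$ steps apart. So $h_n=\mathcal L^kh_{n-k}$ on $I$, and

$$h_n=1-\sum_{0\le j<n}\mathcal L^{n-j}\big(1_I\,\mathcal L^kh_{j-k}\big).$$

The function in parentheses has variation at most $2+c_0q^k\operatorname{var}(h_{j-k})$. Lemma 2.3 and induction give $\operatorname{var}(h_n)\lesssim1$.

Put $p_n=\int h_n$. On $I$ we obtain $h_n=p_{n-k}+O(q^k)=p_n+O(\sigma^{-c})$. Hence

$$\mathbb P(\nu=n)=p_n-p_{n+1}=p\,\big(p_n+O(\sigma^{-c})\big),$$

and so $p_n=(1-p)^n+O(\sigma^{-c})$. The errors in $\mathbb P(\nu=n)$ for $n<n_*$ have negligible sum, and $(1-p)^{n_*}\le\exp(-2M^{1/4}/\pi)$. Thus the law of $\nu$ is within $O(M^{-2})$ of a geometric law with parameter $p$. The variable $\lfloor\sigma t_1\rfloor$ is geometric with parameter $p(1+O(M^{-7/4}))$, which proves (ii).

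For (iii), suppose $k<\nu=n<n_*$, and let $\Delta$ be the component of $\Phi^{-n}(I)$ containing $\phi_0$. If it is not a branch, there are two possibilities. First, $\Delta$ may contain an endpoint of $I_1$. This has negligible probability because $|\Delta|\le\lambda^{-k}|I|$. Second, $\Phi^j(\Delta)$ may meet $I$ for some $j<n$. Then $n-j>k$ by (4.4), so $\phi_j$ is outside $I$ but within $\lambda^{-k}|I|$ of it. By (4.5), this has probability $O(n_*p\lambda^{-k})$, which is negligible. □

**Lemma 4.4.** *Iterate (4.1) from a standard curve, lifting the angles to $\mathbb R$ and using the lift of $\Phi$ that fixes $\pi/2$. Denote differentiation in $\theta_0\in I_0$ by a dot. For $0\le n\le n_*$ put $\phi_n=\Phi^{n-n_*}(\theta_{n_*})$, and define $\Sigma$ as above. Then $\theta_n$ and $\phi_n$ are increasing bi-Lipschitz functions of $\theta_0$, and almost everywhere*

$$\sigma|\phi_n-\theta_n|\lesssim1/M,\qquad|\log(\dot\phi_n/\dot\theta_n)|\lesssim\Sigma+\sigma^{-c}, \tag{4.6}$$

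$$s_n:=\frac{\|\dot\xi_n\|}{\sigma\dot\theta_n}\lesssim q^nM^{20}+\sum_{j<n}q^{n-j}\delta(\phi_j). \tag{4.7}$$

*Moreover, $\sigma|\phi_0-\theta_0|$ is negligible.*

*Proof.* Write $\delta_n=\delta(\theta_n)\le M^{-2}$. As long as $\dot\theta_n>0$, Lemma 4.1 gives

$$\frac{\dot\theta_{n+1}}{\dot\theta_n}=\Phi'(\theta_n)+O(\delta_n+s_n\cos^2\theta_n),\qquad\frac{\|\dot\xi_{n+1}\|}{\sigma\dot\theta_n}\le(1+O(\delta_n))s_n+O(\delta_n). \tag{4.8}$$

If $s_n\cos^2\theta_n$ is small, it follows that $\dot\theta_{n+1}>\dot\theta_n$ and $s_{n+1}\le qs_n+O(\delta_n)$.

By (4.3), the distance from $\theta_n$ to $\pi/2$ grows by at most the factor $1+\max\Phi'$ per step. Hence $\cos^2\theta_n\le1/\sigma$ for $n\le k$, and $\sum_nq^nM^{20}\cos^2\theta_n$ is negligible. Induction now gives $s_n\cos^2\theta_n\lesssim M^{-2}$ for all $n$, together with (4.7) with $\delta_j$ in place of $\delta(\phi_j)$.

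Put $Y_j=Y(\xi_j,\theta_j)$. Since $\Phi^{-1}$ is a contraction,

$$|\phi_n-\theta_n|\le\sum_{n\le j<n_*}\lambda^{n-j-1}|Y_j|. \tag{4.9}$$

We have $|Y_j|\lesssim\min\{\delta_j,1/(M\sigma)\}$. This proves the first part of (4.6), and shows that $\delta_j$ and $\delta(\phi_j)$ are comparable. For $j\le k$ we have $|Y_j|\lesssim\sigma^{-2}$, so (4.9) also proves the last assertion. Finally,

$$\frac{\dot\phi_n}{\dot\theta_n}=\prod_{n\le j<n_*}\frac{\dot\theta_{j+1}/\dot\theta_j}{\Phi'(\phi_j)}.$$

By (4.8), the logarithm of the $j$th factor is $O(\delta_j+s_j\cos^2\theta_j+|\phi_j-\theta_j|)$. Summing with (4.7) and (4.9) completes the proof. □

The next lemma describes the algorithm up to and including one long step. Let $[u]$ be $u$ rounded down to the grid $M^{-12}\mathbb Z$.

**Lemma 4.5.** *Every standard law is within $O(M^{-7/4})$ of a measure $\mathbb P'$ of mass at most one on the same curve, with the following structure. It is carried by finitely many nonoverlapping arcs, called cells, each having a label $(\nu,\hat u)$. For the iterates of (1.2) started on these cells:*

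*(i) the distribution of the label is within $O(M^{-7/4})$ of the law of $(\lfloor\sigma t_1\rfloor,[u_1])$;*

*(ii) $\int\sum_{n<\nu}\|\xi_{n+1}-\xi_n\|\,d\mathbb P'\lesssim M^{-7/4}$;*

*(iii) $\rho(\xi_\nu)\ge\rho_*$, $|a_\nu|\lesssim M\sigma^{-2}$ and $\xi_{\nu+1}=J(\xi_\nu,\hat u)+O(M^{-12})$;*

*(iv) on each cell, either $\rho(\xi_{\nu+1})<3\rho_*$ throughout, or the conditional law of $z_{\nu+1}$ is standard.*

*Proof. Step 1: passing to the exact orbit.* Use the notation of Lemma 4.4. The interval $I_1=\phi_0(I_0)$ satisfies the hypotheses of Lemma 4.3, and $|I_1|/|I_0|-1$ is negligible. Let $\mathbb P_1$ be the law on the curve that makes $\phi_0$ uniform. The standard law has density $D=|I_1|/(|I_0|\dot\phi_0)$ with respect to $\mathbb P_1$. By (4.6), their distance is

$$\int(1-D)_+\,d\mathbb P_1\lesssim\int\Sigma\,d\mathbb P_1+\sigma^{-c}\lesssim M^{-7/4}.$$

Restrict $\mathbb P_1$ to the branches. On a branch, each $\phi_n$ with $n\le\nu$ varies by at most $|I|$, so $\Sigma'=\sum_{n<\nu}\delta(\phi_n)$ varies by at most a constant factor. Discard the branches on which $\Sigma'$ somewhere exceeds a sufficiently small constant. By Markov's inequality, their mass is $O(M^{-7/4})$.

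On the remaining branches, (4.2) gives $\rho(\xi_n)\ge\rho_*$ for $n\le\nu$. Also, (4.6) gives $|w_n|\ge M/\sigma$ for $n<\nu$. By Lemma 4.1 and the invariance of $\mathbb B$, the orbits of (4.1) and (1.2) agree through time $\nu$.

*Step 2: the law before the long step.* On a branch put $u=\sigma\theta_\nu$, using the representative near $0$. By (4.6), $u$ increases through an interval containing $[-M,M]$. The logarithm of $(\Phi^\nu)'$ varies by $O(|I|)$ on the branch. Thus $\phi_\nu$ is conditionally uniform on $I$, up to a negligible relative error. In particular, $\{|u|>M\}$ has conditional probability $O(M^{-7/4})$.

Redistribute the mass of each branch so that $u$ is uniform on $[-M,M]$, and call the result $\mathbb P_2$. On the branch,

$$\frac{d\mathbb P_2}{d\mathbb P_1}=1_{\{|u|\le M\}}\,\frac{M_1}M\,\frac{\dot\theta_\nu}{\dot\phi_\nu}\,(1+O(\sigma^{-c})).$$

As in Step 1, the total change is $O(M^{-7/4})$. Cut each branch into cells along the grid in $u$, with labels $(\nu,[u])$. Lemma 4.3 gives (i) for $\mathbb P_2$. It also gives (ii), by (4.2) and the bounded ratio of the values of $\Sigma'$ on each branch.

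*Step 3: the long step.* By (4.4), $\delta(\phi_j)\lesssim1/\sigma$ for $\nu-k\le j<\nu$. So $\|d\xi_\nu/du\|=s_\nu$ is negligible by (4.7). Let $\bar\xi$ be the value of $\xi_\nu$ at $u=0$, and let $\bar\rho,\bar m,\bar V$ be the values of $\rho,m,V$ there. Note that $1\lesssim\bar m\le K$.

Write $\approx$ when a difference and its Lipschitz constant in $u$ are both negligible. We have

$$\sigma^2a_\nu=\rho(\xi_\nu)\,\sigma\tan(u/\sigma)-b(\xi_\nu)\approx\bar\rho u-b(\bar\xi).$$

By (2.1), $z_\nu\approx\bar\xi$, $r(z_\nu)^2\approx\bar\rho^2$ and $F(z_\nu)\approx\bar V+\bar\rho ue$. Therefore

$$\xi_{\nu+1}\approx\bar\xi-\tau(u)\bar V,\qquad a_{\nu+1}\approx-\bar\rho\,u\,\tau(u),\qquad\tau(u)=\frac\gamma{\bar m+u^2}. \tag{4.10}$$

This proves (iii).

*Step 4: recovering a standard law.* Put $\varphi(\tau)=\rho(\bar\xi-\tau\bar V)$ for $0\le\tau\le\gamma/\bar m$. This function is convex and at least $(1-\gamma)\rho_*$, as in (2.8). Hence $\varphi$, $\varphi'$ and $\operatorname{Lip}\varphi'$ are bounded. For $1/M\le|u|\le M$, (4.10) gives

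$$\sigma(\pi/2-\theta_{\nu+1})\approx v(u):=-\frac{\varphi(\tau(u))}{\bar\rho\,u\,\tau(u)},\qquad|v|\lesssim M,\quad|v''|\lesssim M^3\ \text{ a.e.}$$

Convexity prevents $v'$ from being small on a large set. Indeed,

$$|u|\tau=h(\tau):=\sqrt{\tau(\gamma-\bar m\tau)},\qquad h\lesssim1,\qquad h''=-\frac{\gamma^2}{4h^3}.$$

The numerator $W=\varphi'h-\varphi h'$ of $(\varphi/h)'$ therefore satisfies, almost everywhere,

$$W'=\varphi''h-\varphi h''\gtrsim1.$$

On each of the intervals $1/M\le\pm u\le M$, the function $\tau(u)$ is monotone and $|\tau'(u)|\gtrsim M^{-3}$. Outside a subinterval of length $2/M$, it follows that $|W|\gtrsim M^{-4}$ and $|v'|\gtrsim M^{-7}$.

Discard the cells meeting these two subintervals or $[-1/M,1/M]$. Their mass is $O(M^{-2})$. On any other cell, $d\theta_{\nu+1}/du$ is a nonzero constant times $1+O(M^{-2})$. The image of the cell is a graph over an interval of length $\gtrsim M^{-19}/\sigma$ within $O(M/\sigma)$ of $\pi/2$, and its slope is $O(M^7\sigma)$. It is thus a standard curve, unless $\rho(\xi_{\nu+1})<2\rho_*$ somewhere. In that case $\rho(\xi_{\nu+1})<3\rho_*$ on the whole cell.

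Finally, redistribute the mass in each cell to make $\theta_{\nu+1}$ uniform. This changes the density by a factor $1+O(M^{-2})$ and defines $\mathbb P'$. □

**Theorem 4.6.** *Let $0<\gamma<1$, $R_0,t_*>0$ and $0<\eta<\varepsilon$, and let $g$ be a probability density on $[-R_0,R_0]$. There is $\sigma_0$, depending only on these data and $K$, with the following property. Assume (A1), (A2) and $\sigma\ge\sigma_0$. Start (1.2) at $\xi_0+a_0e$, where $d(\xi_0,\Omega)\le R_0$, $\rho(\xi_0)>\varepsilon$, and $a_0$ has density $g$. Then the iterates and $Z$ can be coupled so that the following hold with probability at least $1-\eta$:*

*(i) for some increasing homeomorphism $\ell$ of $[0,\infty)$,*

$$\sup_{t\le t_*}\Big(|\ell(t)-t|+\|\xi_{\lfloor\sigma\ell(t)\rfloor}-Z_t\|\Big)\le\eta;$$

*(ii) $T(\varepsilon+\eta)-\eta\le N(\varepsilon)/\sigma\le T(\varepsilon-\eta)+\eta$.*

*Proof.* Take $z^*=P_\Omega\xi_0$ and $R=2R_0$. By (2.7) and (2.6), we can enlarge $t_*$ and then choose $\rho_*<\varepsilon/4$, uniformly over the problems considered, so that

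$$T(\varepsilon-\eta)<t_*-1,\qquad\inf_{t\le t_*+1}\rho(Z_t)\ge4\rho_* \tag{4.11}$$

with probability at least $1-\eta/3$.

Approximate the law of $1/a_0$, within $\eta/3$, by a finite mixture of uniform laws on compact intervals in $\{|v|\ge1/R_0\}$. We have

$$\sigma\cot\theta_0=\frac{\rho(\xi_0)}{a_0+b(\xi_0)/\sigma^2}.$$

So each component of the mixture is within $o(1)$ of a standard law. It suffices to start from a standard law and prove (i) and (ii) on the event (4.11), apart from probability $o(1)$.

We construct a modified chain for $j_*=\lceil M(t_*+1)\rceil$ stages. At stage $j$, its conditional law given the earlier cells is standard. Use a maximal coupling to replace its current point by one with law $\mathbb P'$, treating missing mass as failure. Reveal the cell. Using only its label $(\nu_j,\hat u_j)$ and fresh randomness, maximally couple that label with a pair having the law of $(\lfloor\sigma t_1\rfloor,[u_1])$. Then perform $\nu_j+1$ steps of (1.2).

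By Lemma 4.5(iv), this can be repeated unless $\rho$ has fallen below $3\rho_*$, in which case we stop. After stopping or failure, draw the remaining pairs independently. Each pair has the prescribed law conditionally on the earlier cells and pairs. The pairs are therefore independent, and we can realize them as

$$\big(\lfloor\sigma(t_j-t_{j-1})\rfloor,[u_j]\big)$$

for a Poisson process $\Pi$. The probability that any coupling fails is $O(j_*M^{-7/4})=o(1)$. Otherwise the modified chain is the original algorithm.

Put $n_0=-1$ and $n_j=n_{j-1}+1+\nu_j$. Then $|n_j+1-\sigma t_j|\le j_*$ up to stopping. Let $D_j$ be the total movement of $\xi$ in stage $j$ before its long step. By Lemma 4.5(ii), $\sum_jD_j\le M^{-1/2}$ with probability $1-o(1)$. With probability $1-o(1)$ we also have $t_{j_*}>t_*$ and $\max_{j\le j_*}(t_j-t_{j-1})\le M^{-1/2}$.

By (2.9) and Lemma 4.5(iii), the errors $e_j=\|\xi_{n_j+1}-Z^M_{t_j}\|$ satisfy

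$$e_j\le(1+5Ku_j^{-2})(e_{j-1}+D_j)+O(M^{-12}).$$

Hence $e_j\lesssim\exp(5K\Lambda_{t_*+1})M^{-1/2}$ for $t_j\le t_*+1$, up to stopping. This bound tends to $0$ in probability. Together with (2.10) and (4.11), it excludes stopping before time $t_*+1$. Choosing $\ell$ piecewise linear with $\ell(t_j)=(n_j+1)/\sigma$ proves (i), with an error that tends to $0$ in probability.

For (ii), choose $t<T(\varepsilon-\eta)+\min\{\eta/2,1/2\}$ with $\rho(Z_t)<\varepsilon-\eta$, and let $t_{j-1}\le t<t_j$. The estimates above and Lemma 4.5(iii) give

$$\|z_{n_j}-Z_t\|\to0,\qquad r(z_{n_j})-\rho(Z_t)\to0 \tag{4.12}$$

in probability, uniformly in $t\le t_*$. Thus $N(\varepsilon)\le n_j$, which proves the upper bound. Conversely, (2.5) gives $\rho(\xi_{N(\varepsilon)})<\varepsilon+o(1)$. At the time $t=\ell^{-1}(N(\varepsilon)/\sigma)$ we therefore have $\rho(Z_t)<\varepsilon+\eta$. This proves the lower bound. □

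**Corollary 4.7.** *Assume (A1), (A2) and $0<\gamma<1$. Let the data be fixed, with $\xi_0\notin\Omega$ and with $a_0$ having a density. Let $\sigma\to\infty$. For every $\varepsilon\in(0,\rho(\xi_0))$, both $N(\varepsilon)/\sigma$ and $\sigma/N(\varepsilon)$ are bounded in probability. For all but countably many such $\varepsilon$,*

$$N(\varepsilon)/\sigma\longrightarrow T(\varepsilon)\quad\text{in law}.$$

*Proof.* Truncate the density and apply Theorem 4.6(ii). Right-continuity and (2.7) give $0<T(\varepsilon)<\infty$ almost surely, which proves the first assertion. At every continuity point of the monotone function $\varepsilon\mapsto\mathbb E\exp(-T(\varepsilon))$, we have $T(\varepsilon\pm\eta)\to T(\varepsilon)$ almost surely as $\eta\downarrow0$. This proves the second. □

**Remark 4.8.** The threshold $\sigma_0$ does not depend on the dimensions or on the shapes of $C$ and $Q$. In finite dimensions, conditioning on $\xi_0$ gives the order $\sigma$ for every absolutely continuous starting law with $\rho(\xi_0)>\varepsilon$ almost surely.

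## 5. RATES AND EXAMPLES

We first derive (1.4). If $C$ and $Q$ are affine subspaces, then $V(\xi)=L(\xi-P_\Omega\xi_0)$ for a positive semidefinite operator $L$ on $E$.

**Theorem 5.1.** *Assume (A1) and (A2). Let $H_1,H_2$ be finite-dimensional, let $C,Q$ be affine, and let $\xi_0\notin\Omega$. Let $\mu>0$ be the smallest eigenvalue of $L$ in whose eigenspace $\xi_0-P_\Omega\xi_0$ has a nonzero component. For $0<\gamma<1$, as $\varepsilon\to0$,*

$$\frac{T_0(\varepsilon)}{\log(1/\varepsilon)}\to\frac1\mu,\qquad\frac{T(\varepsilon)}{\log(1/\varepsilon)}\to\frac1{2(1-\sqrt{1-\gamma})\sqrt\mu}\quad\text{almost surely}.$$

*Proof.* The first limit follows by solving the linear flow. Let $\mu=\mu_1<\mu_2<\cdots$ be the eigenvalues present, and let $Z^i_t$ be the corresponding components of $Z_t-P_\Omega\xi_0$. At $(t,u)\in\Pi$, the $i$th component is multiplied by $1-\gamma\mu_i/(m+u^2)$, where $m=m(Z_{t-})\in[\mu,K]$. The resulting product formula passes from $Z^M$ to $Z$ because $\Lambda_t<\infty$.

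Elementary integration gives

$$\frac1\pi\int_{\mathbb R}\log\Big|1-\frac{\gamma\mu_i}{m+u^2}\Big|\,du=2\Big(\sqrt{(m-\gamma\mu_i)_+}-\sqrt m\Big)=:\alpha_i(m).$$

The integral of the squared logarithm is bounded uniformly for $m\in[\mu,K]$. The strong law for square-integrable martingales therefore yields

$$\log\|Z_t^i\|=\int_0^t\alpha_i(m(Z_s))\,ds+o(t)\quad\text{almost surely}.$$

For $i>1$, the function $\alpha_1-\alpha_i$ has a positive minimum on $[\mu,K]$. Hence the first component dominates and $m(Z_t)\to\mu$. It follows that

$$t^{-1}\log\rho(Z_t)\to\alpha_1(\mu)=-2(1-\sqrt{1-\gamma})\sqrt\mu.$$

Together with (2.6), this proves the second limit. □

Combining this theorem with Corollaries 3.3 and 4.7 gives (1.4). As $\gamma\uparrow1$, its first expression tends to $\frac12\sqrt\kappa\log(1/\varepsilon)$. This is the count of the Chebyshev method tuned to the interval $[\mu,\sigma^2]$.

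In both examples below, $H_2=Q=\{0\}$.

**Example 5.2.** Under-relaxation can also improve the power of $\varepsilon$ in the limiting count. Let $C\subset\mathbb R^2$ be the unit disc centered at $(0,1)$, and let $Ax=\sigma x_2$. Identify $E$ with $\mathbb R$. Then

$$\rho(\xi)=\sqrt{1+\xi^2}-1,\qquad m(\xi)=\frac{\xi^2}{1+\xi^2}.$$

Along the flow $\dot\rho\sim-2\rho^2$, so $T_0(\varepsilon)\sim1/(2\varepsilon)$.

If $\rho(\xi)\le s\le1$, then $m(\xi)\le\xi^2\le3s$. By (2.7), the process $Z$ started at $\xi$ reaches $\rho<s/2$ in mean time $O(s^{-1/2})$. The strong Markov property and summation over dyadic $s$ give $\mathbb E\,T(\varepsilon)=O(\varepsilon^{-1/2})$. The limiting count thus falls from order $\sigma^2/\varepsilon$ for $\gamma>1$ to $O(\sigma/\sqrt\varepsilon)$ for $\gamma<1$.

The transition also affects which solution is selected.

**Corollary 5.3.** *Let $H_1,H_2$ be finite-dimensional, and put $z_\infty=\lim_nz_n$. As $\sigma\to\infty$, the point $z_\infty$ converges to $\zeta(\infty)$ under the hypotheses of Corollary 3.3, and converges in law to $Z_\infty$ under those of Corollary 4.7.*

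*Proof.* Both $\zeta$ and $Z$ are Fejér monotone and have a cluster point in $\Omega$, so their limits exist. For large fixed $t$, (3.1)–(3.2) or (4.12) provides an iterate close to $\zeta(t)$ or $Z_t$, and hence close to the corresponding limit. By (1.3), $z_\infty$ is at least as close to that limit. □

**Example 5.4.** The point $Z_\infty$ need not be deterministic. Let $C=\{x\in\mathbb R^3:x_1+x_2\le0\}$ and $Ax=(x_2,\sigma x_3)$. The open set $D=\{|x_2|<-x_1\}\subset E$ is invariant for $Z$, and the first coordinate stays constant there. For $\xi_0=(-1,1+s)$ with small $s>0$,

$$J(\xi_0,u)=\big(-1-\tau s/2,\ 1-\tau+O(s)\big),\qquad\tau=\frac\gamma{m(\xi_0)+u^2}.$$

The values $u=1$ and $u=2$ give points of $D$ with different first coordinates. By (2.9), $Z$ reaches any neighborhood of either point with positive probability: it suffices that one early mark be close to the chosen $u$, and that the other early marks contribute little to $\Lambda_t$. Hence $Z_\infty$ is not constant. For $\gamma<1$, the solutions selected from an arbitrarily short segment $\xi_0+[a',a'']e$ therefore have the same nondegenerate limiting law.

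**Remark 5.5.** Formula (1.4) has the three main features of the tables in [6]: improvement as $\gamma$ increases toward $1$, a jump across $1$, and a plateau beyond it. The comparison is qualitative, because the spectral gaps in those tests are moderate and our proof gives no practical value of $\sigma_0$. The order of the limits is part of the statement: first $\sigma\to\infty$, then $\varepsilon\to0$. We do not treat $\gamma=1$, several dominant singular values, or firmly quasi-nonexpansive operators other than projections.

## REFERENCES

[1] A. Moudafi, Alternating CQ-algorithm for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

[2] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algor. 8 (1994), 221-239.

[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

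[4] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), 085004.

[5] F. Wang, A new iterative method for the split common fixed point problem in Hilbert spaces, Optimization, 66 (2017), 407-415.

[6] J. Zhao, Y. Li, H. Zong, Improved self-adaptive iterative algorithms for the split equality common fixed-point problem of firmly quasi-nonexpansive operators, J. Nonlinear Funct. Anal. 2020 (2020), Article ID 41.

[7] B.T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969), 14-29.

[8] L. Pronzato, H.P. Wynn, A. Zhigljavsky, Dynamical Search, Chapman & Hall/CRC, Boca Raton, 2000.

[9] R. Haycroft, L. Pronzato, H.P. Wynn, A. Zhigljavsky, Studying convergence of gradient algorithms via optimal experimental design theory, in: Optimal Design and Related Areas in Optimization and Statistics, Springer, New York, 2009.

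[10] M. Raydan, B.F. Svaiter, Relaxed steepest descent and Cauchy-Barzilai-Borwein method, Comput. Optim. Appl. 21 (2002), 155-167.

[11] K. van den Doel, U. Ascher, The chaotic nature of faster gradient descent methods, J. Sci. Comput. 51 (2012), 560-581.

[12] Y.K. Huang, H.D. Qi, Analytic analysis of the worst-case complexity of the gradient method with exact line search and the Polyak stepsize, arXiv:2407.04914.

[13] C. He, W. Gao, B. Jiang, M. Udell, S. Zhang, New results on the Polyak stepsize: tight convergence analysis and universal function classes, arXiv:2512.06231.

[14] Z. Kalousek, Steepest descent method with random step lengths, Found. Comput. Math. 17 (2017), 359-422.

[15] J.M. Altschuler, P.A. Parrilo, Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule, J. ACM, 72 (2025), Article 12.

[16] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan, Big-step-little-step: Efficient gradient methods for objectives with multiple scales, Proc. Mach. Learn. Res. 178 (2022), 2431-2540.

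[17] D. Davis, D. Drusvyatskiy, L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, Math. Program. (2025), doi:10.1007/s10107-025-02290-5.

[18] G. Letac, Which functions preserve Cauchy laws?, Proc. Amer. Math. Soc. 67 (1977), 277-286.

[19] M. Hirata, Poisson law for Axiom A diffeomorphisms, Ergodic Theory Dynam. Systems, 13 (1993), 533-556.

[20] D. Dolgopyat, Averaging and invariant measures, Mosc. Math. J. 5 (2005), 537-576.

[21] L. Kong, M. Tao, Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function, Adv. Neural Inf. Process. Syst. 33 (2020).

[22] S.H. Lim, Y. Wan, U. Şimşekli, Chaotic regularization and heavy-tailed limits for deterministic gradient descent, Adv. Neural Inf. Process. Syst. 35 (2022).

[23] F. Hofbauer, G. Keller, Ergodic properties of invariant measures for piecewise monotonic transformations, Math. Z. 180 (1982), 119-140.
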